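# PARSIMONY FAILS FOR TYPICAL LONG AUTOREGRESSIONS WITH UNIFORM PARTIAL AUTOCORRELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the first $q\ge3$ partial autocorrelations of a Gaussian autoregression of order $q+n$ are zero and that the others are drawn independently and uniformly from $(-1,1)$. All regressions on subsets of the first $q$ lags then fit equally well asymptotically, and BIC prefers those with fewer lags. We rank these regressions by their large-sample cost for predicting an independent replicate, with $q$ fixed and $n\to\infty$ after the sample size. With probability tending to one, the ranking is an explicit total order in which the number of *even* lags is compared first. One even lag costs more than all the odd lags together, by a factor of order $n^{2/3}$. The reason is that the squared spectral density, whose integral is $2^{n+o(n)}$, concentrates near a single frequency $\pi/2+n^{-1/3}\Xi$. In the limit, $\Xi$ is obtained by maximizing a Brownian motion with parabolic drift over the points of a Poisson process.

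*Key words and phrases:* Model selection, parsimony, BIC, misspecified autoregressions, partial autocorrelations, Lyapunov exponent, cube root asymptotics.

## 1. Introduction

The principle of parsimony of Box and Jenkins (1976) is usually understood to recommend the smaller of two models that fit equally well. Findley (1991) showed that this advice can be wrong when both models are incorrect. He also asked how often it is wrong. He generated 1000 sixth-order autoregressions, setting three partial autocorrelations to zero and drawing the next three uniformly. In 577 of them, a regression on one of the first three lags predicted worse than the regression on the other two.

This experiment has an obvious parameter, the number of random partial autocorrelations. What happens when that number is large? Symmetry of their distribution might suggest that no lag is favored, so that counting parameters becomes reasonable. We show that the frequency of failure tends to one instead, and we find the rule that replaces counting.

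Let $y_t$ be a stationary Gaussian autoregression of order $q+n$ with mean zero, variance one and spectral density $f=f_n$. Fix $q\ge3$, and let the partial autocorrelations satisfy

$$\phi_{11}=\cdots=\phi_{qq}=0,\qquad \alpha_k\equiv\phi_{q+k,q+k}\ \text{ i.i.d. uniform on }(-1,1),\quad 1\le k\le n. \tag{1.1}$$

The first $q$ autocorrelations then vanish. For $S\subset\{1,\dots,q\}$, let $\hat A_S$ be the least squares coefficient vector for the regression of $y_t$ on $(y_{t-j})_{j\in S}$, computed from $N$ observations. Using $\hat A_S$ to predict an independent replicate of length $N$ gives expected total squared error $N+N|\hat A_S|^2$. As $N\to\infty$, the entries of $N^{1/2}\hat A_S$ converge to centered Gaussian variates $\xi_j$, $j\in S$, with variances

$$V_j\equiv4\pi\int_{-\pi}^{\pi}\cos^2(j\lambda)f_n^2(\lambda)\,d\lambda , \tag{1.2}$$

see Anderson (1971). We call $V(S)\equiv\sum_{j\in S}V_j$ the *cost* of $S$. It is the mean of the limiting distribution of the excess prediction error. Findley's formula (3.6) is a difference of two such costs; for the convergence of expectations behind that formula, see Findley and Wei (2002). The log-likelihood-ratio of any two lag sets is bounded in probability, so BIC ultimately selects the smaller set whatever the costs are.

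The prescription (1.1) is also a familiar prior for autoregressions, see Barnett *et al.* (1996), and the $\alpha_k$ are the Verblunsky coefficients of $f_n$, see Simon (2005). The closest earlier results come from the latter subject. For complex, rotation-invariant coefficients, Stoiciu (2006), Davies and Simon (2006) and Killip and Stoiciu (2009) obtained local Poisson limits for zeros. For the Anderson model, Klopp (2016) showed that resonance widths are governed to exponential order by the Lyapunov exponent and have a local Poisson limit, and Germinet and Klopp (2013) proved a central limit theorem for eigenvalue counts in small intervals. For real beta-distributed coefficients, the density of states is known explicitly, see Forrester and Mazzuca (2021) and Mazzuca and Memin (2023). It determines the function $\Gamma$ of Section 3, of which we give a direct derivation.

These results describe average or local behavior. The integral (1.2) is controlled by a single extreme peak, and to our knowledge its location has not been determined before.

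The results are given in the next section and proved in Sections 3–7.

## 2. The ranking of incorrect autoregressions

Let $W$ be a two-sided standard Brownian motion, and set

$$X(t)\equiv\sigma W(t)-\kappa t^2,\qquad \sigma^2\equiv2\log2,\qquad \kappa\equiv\frac{4\log2}{\pi^2}-\frac14=0.0309\ldots.$$

Let $\Pi$ be an independent Poisson process on $\mathbb R\times(0,\infty)$ with intensity $4/(3\pi^2)$. Define $\Xi$ to be the first coordinate of the point $(t,y)\in\Pi$ that maximizes $X(t)-y$.

Given $W$, the values $X(t)-y$ form a Poisson process whose intensity is diffuse and is finite on upper half-lines. So the maximizer exists and is unique. A fixed vertical line almost surely contains no point of $\Pi$, so $\Xi$ has no atoms. Maximizing $X$ over all $t$ instead would give a multiple of the variate of Chernoff (1964).

Let $\nu_n$ be the distribution of $n^{1/3}(\lambda-\pi/2)$ when $\lambda\in[0,\pi]$ has density proportional to $f_n^2$. From now on, probabilities refer to the drawing of the $\alpha_k$, and $\Rightarrow$ denotes convergence in distribution as $n\to\infty$.

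**Theorem.** *Assume (1.1) with $q$ fixed. Then $n^{-1}\log\int f_n^2\to\log2$ in probability. Moreover, jointly for finitely many continuous functions $g$ of at most polynomial growth,*

$$\int g\,d\nu_n\Rightarrow g(\Xi). \tag{2.1}$$

To apply this, expand $\sum_{j\in S}\cos^2 j\lambda=\sum_{k\ge0}e_k(S)(\lambda-\pi/2)^{2k}$. Here $e_0(S)$ is the number of even lags in $S$, and

$$e_k(S)=\frac{2^{2k-1}}{(2k)!}\sum_{j\in S}(-1)^{j+k}j^{2k},\qquad k\ge1.$$

Distinct sets have distinct sequences $(e_k)$, because the functions $\cos^2j\lambda$ are analytic and linearly independent.

**Corollary.** *Under the same assumptions, let $S\ne T$ be subsets of $\{1,\dots,q\}$, and let $k$ be the first index with $e_k(S)\ne e_k(T)$. Then, jointly for all such pairs,*

$$n^{2k/3}\,\frac{V(S)-V(T)}{V_2}\Rightarrow\{e_k(S)-e_k(T)\}\,\Xi^{2k}. \tag{2.2}$$

*Hence, with probability tending to one, the costs of all $2^q$ regressions are ordered lexicographically by $(e_0,e_1,\dots)$.*

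Indeed, by Taylor's formula and (2.1), $V_2/(4\pi\int_{-\pi}^{\pi} f_n^2)\to1$ in probability, and the left side of (2.2) equals

$$\{e_k(S)-e_k(T)\}\int t^{2k}d\nu_n+o_p(1).$$

The ordering follows because $\Xi\neq0$ almost surely.

For single lags we obtain $V_j^{1/n}\to2$ in probability, together with

$$V_j/V_2\Rightarrow1\quad(j\text{ even}),\qquad n^{2/3}V_j/V_2\Rightarrow j^2\Xi^2\quad(j\text{ odd}).$$

The limiting order is $V_1<V_3<V_5<\cdots<V_6<V_4<V_2$. In particular, Findley's inequality $V_2>V_1+V_3$ holds with probability tending to one. Parsimony fails among the odd lags too. When $q\ge7$, lag 7 ultimately costs more than lags 1, 3 and 5 together, since $49>1+9+25$.

AIC does not help. Given the $\alpha_k$, its large-sample probability of preferring $\{1,3\}$ to $\{2\}$ is the probability that $\xi_1^2+\xi_3^2-\xi_2^2>2$. For every $\varepsilon>0$ this is at most $\varepsilon^{1/2}+(V_1+V_3)/(\varepsilon V_2)$. So it tends to zero in probability.

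## 3. Growth of the autoregressive polynomial

We write $\|\cdot\|_p$ for the $L^p$ norm, $2\le p<\infty$, and use $c,C$ for positive constants that may depend on $q$ and $p$. "With high probability" means with probability tending to one. For a function $F$ of frequency and $I=[\lambda,\lambda']$, we put $F(I)\equiv F(\lambda')-F(\lambda)$. Set

$$J\equiv[\pi/3,2\pi/3],\qquad \lambda_n(t)\equiv\pi/2+n^{-1/3}t,\qquad t_n\equiv\lceil n^{2/15}\rceil,\qquad J_n\equiv[\lambda_n(-t_n),\lambda_n(t_n)].$$

Let $P_k(z)$ be the prediction error polynomial of order $q+k$, divided by the standard deviation of the prediction error. Then $f_k=1/(2\pi|P_k(e^{i\lambda})|^2)$, and for $k\le n$ the densities $f_k$ and $f_n$ have the same autocorrelations through lag $q+k$. With $B_k(z)\equiv z^{q+k+1}P_k(1/z)/P_k(z)$, the Levinson–Durbin recursion reads $P_0=1$,

$$P_k=P_{k-1}\frac{1-\alpha_kB_{k-1}}{(1-\alpha_k^2)^{1/2}},\qquad B_k=z\,\frac{B_{k-1}-\alpha_k}{1-\alpha_kB_{k-1}}. \tag{3.1}$$

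We can write $P_k(z)=P_k(0)\prod(1-\bar\zeta z)$, with $q+k$ numbers $|\zeta|<1$ which we call the *roots*.

Following Killip and Stoiciu (2009), we work with differences of the Prüfer phase

$$\theta_k(\lambda)\equiv(q+k+1)\lambda-2\operatorname{Im}\log P_k(e^{i\lambda}),$$

which is an argument of $B_k(e^{i\lambda})$. Its derivative is $1+\sum(1-|\zeta|^2)/|e^{i\lambda}-\zeta|^2$. Hence, if $j$ roots lie within $n^{-6}$ of $e^{i\lambda}$, then

$$\theta_k([\lambda-n^{-5},\lambda+n^{-5}])\ge2\pi j(1-C/n). \tag{3.2}$$

By (3.1),

$$\theta_k=h_{\alpha_k}(\theta_{k-1})+\lambda,\qquad h_\alpha(\theta)\equiv\theta-2\arg(1-\alpha e^{i\theta}).$$

The map $h_\alpha$ is increasing and fixes the multiples of $\pi$. Its inverse is $h_{-\alpha}$, and $h_\alpha(\theta+\pi)=h_{-\alpha}(\theta)+\pi$.

Let $\Theta_k(\theta)$ be the result of $k$ steps at frequency $\lambda$ from the initial value $\theta$. The function $\Theta_k(\theta)-\theta$ varies by at most $2\pi$, so $E\Theta_k(0)$ is additive in $k$ up to an error $2\pi$. Also, changing one $\alpha_j$ changes $\theta_k$ by at most $2\pi$, so the bounded differences inequality applies. Thus there is a continuous function $\omega$ such that, uniformly in $\lambda$ and $\theta$,

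$$|E\Theta_k(\theta)-\theta-k\omega(\lambda)|\le C,\qquad\|\theta_k(\lambda)-E\theta_k(\lambda)\|_p\le Ck^{1/2}. \tag{3.3}$$

Schwarz's formula recovers $\log P_k$ from its imaginary part on the circle and from $\log P_k(0)=-\frac12\sum\log(1-\alpha_j^2)$. It therefore yields a function $\Gamma$, analytic in the disc, whose imaginary part has boundary values $\{\lambda-\omega(\lambda)\}/2$, and for which

$$|E\log P_k(z)-k\Gamma(z)|+k^{-1/2}\|\log P_k(z)-E\log P_k(z)\|_p\le C\log\frac2{1-|z|}. \tag{3.4}$$

Now we will verify that

$$\Gamma(z)=\frac1u\int_0^us\coth s\,ds-\log\Big(2\cosh\frac u2\Big),\qquad u\equiv\log\frac{1+z}{1-z}. \tag{3.5}$$

It suffices to take $0<z<1$. Then $B_k\in(-z,z)$, and each step of (3.1) contracts the hyperbolic metric of $(-1,1)$ by a factor at most $z$. So $B_k$ converges in distribution to the unique stationary law.

Given $B_{k-1}=B$, the variate $B_k/z$ has density $(1-B^2)/\{2(1-bB)^2\}$ at $b\in(-1,1)$. Integrating over $B$ shows that $1/\{u(1-B^2)\}$ is the stationary density on $(-z,z)$. Equivalently, $B=\tanh(v/2)$ with $v$ uniform on $(-u,u)$. Since $(P_k/P_{k-1})^2=(1-B_{k-1}^2)/(1-B_k^2/z^2)$,

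$$\Gamma(z)=\frac12E\log\frac{1-B^2}{1-B^2/z^2}=\frac12E\log\frac{\sinh^2(u/2)}{\sinh\frac{u+v}2\sinh\frac{u-v}2}=\log\sinh\frac u2-\frac1u\int_0^u\log\sinh s\,ds.$$

Integration by parts gives (3.5). The formula shows that $\Gamma$ is continuous on the closed disc, vanishes at $\pm1$, and is analytic across the rest of the circle.

Put $\gamma(\lambda)\equiv\operatorname{Re}\Gamma(e^{i\lambda})$ and $\gamma_0\equiv\frac12\log2$. For $0<\lambda<\pi$ we have $u=x+i\pi/2$ with $x=\log\cot(\lambda/2)$, and

$$\int_0^us\coth s\,ds=\frac{i\pi}2\log(2\cosh x)+\int_0^xs\tanh s\,ds.$$

With $\eta(s)\equiv\log(2\cosh s)-s\tanh s$, it follows that

$$\gamma_0-\gamma(\lambda)=\frac{x^2\log2+x\int_0^x\eta(s)ds-(\pi^2/4)\log\cosh x}{2x^2+\pi^2/2},$$

and that $\operatorname{Im}\Gamma(e^{i\lambda})=(2\pi^{-1}\log2-\frac12)x+O(x^3)$.

Two inequalities show that the numerator is positive for $x\ne0$. First,

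$$\eta(s)=\log2-\sum_{k\ge1}\frac{\tanh^{2k}s}{2k(2k-1)}\ge(1-\tanh^2s)\log2.$$

Second, $4\log\cosh x\le x^2+x\tanh x$. After differentiation, this reduces to $\operatorname{artanh}v\ge3v/(3-v^2)$ for $0\le v<1$, which holds term by term in the power series.

So the numerator is at least $(\log2-\pi^2/16)x^2$, and $\log 2>\pi^2/16$. Since $|x|\ge|\lambda-\pi/2|$ and $x\sim\pi/2-\lambda$, we have proved

$$\gamma(\lambda)\le\gamma_0-c(\lambda-\pi/2)^2\ \text{ on }[0,\pi],\qquad\gamma''(\pi/2)=-2\kappa,\qquad\frac{\omega'(\pi/2)}{2\pi}=\beta\equiv\frac{2\log2}{\pi^2}. \tag{3.6}$$

Finally, set $r\equiv1-n^{-7}$ and $\Lambda_k(\lambda)\equiv\log|P_k(re^{i\lambda})|$. These functions have Lipschitz constants $O(n^8)$. Apply (3.4) with large $p$ on a grid of polynomial size. With high probability,

$$|\Lambda_k(\lambda)-k\operatorname{Re}\Gamma(re^{i\lambda})|\le n^{1/20}k^{1/2}\quad\text{for all }k\le n\text{ and all }\lambda. \tag{3.7}$$

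## 4. The phase at one frequency

Throughout this section $\lambda\in J$, and the constants do not depend on $\lambda$. By the symmetry of $\alpha_k$, the phase modulo $\pi$ is a Markov chain. For $0<\theta<\pi$, solving $h=h_\alpha(\theta)$ gives $\alpha=\sin\frac{h-\theta}2/\sin\frac{h+\theta}2$. So the density of $h_\alpha(\theta)$ on $(0,\pi)$ is the second member of

$$\frac{\sin\theta}4\le\frac{\sin\theta}{4\sin^2\frac{\theta+h}2}\le\frac1{\sin\theta+\sin h}. \tag{4.1}$$

From any state, the next state satisfies $|\sin\theta|\ge1/4$ with probability at least $c$. This follows from (4.1) if the present state does so, and by taking $|\alpha|\le1/10$ otherwise. Hence the two-step transition density modulo $\pi$ is bounded below, and the chain is uniformly geometrically ergodic.

Let $a$ be bounded and $\pi$-periodic, with stationary mean $\bar a$. Solving the Poisson equation and applying Azuma's inequality gives, from every initial value,

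$$\Big\|\sum_{j=1}^ka(\Theta_j(\theta))-k\bar a\Big\|_p\le Ck^{1/2}\sup|a|. \tag{4.2}$$

The upper bound in (4.1) is at most $1/\sin h$, which gives $E|\sin(h_\alpha(\theta)\pm\lambda)|^{-3/4}\le C$. It is also at most $(\sin\theta)^{-3/4}(\sin h)^{-1/4}$. Therefore, for independent uniform $\alpha,\alpha'$ and every $\theta$,

$$h_{\alpha'}(h_\alpha(\theta)\pm\lambda)\ \text{ has, modulo }\pi,\text{ a density at most }C|\sin h|^{-1/4}. \tag{4.3}$$

We now introduce a coordinate in which the phase is a martingale with constant drift,

$$\Psi_\lambda(\theta)\equiv\lim_{k\to\infty}\{E\Theta_k(\theta)-k\omega(\lambda)\}/2\pi.$$

The limit exists by geometric ergodicity, since the mean increment is a bounded $\pi$-periodic function of the state, with stationary mean $\omega$ by (3.3). The function $\Psi_\lambda$ is nondecreasing, $\Psi_\lambda(\theta)-\theta/2\pi$ is bounded, and

$$\Psi_\lambda(\theta+\pi)=\Psi_\lambda(\theta)+\tfrac12,\qquad E\Psi_\lambda(h_\alpha(\theta)+\lambda)=\Psi_\lambda(\theta)+\omega(\lambda)/2\pi. \tag{4.4}$$

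Let $\vartheta$ be independent and uniform on $[0,2\pi)$. For $\delta\le2\pi$, the quantity $E\{\Theta_k(\theta+\delta)-\Theta_k(\theta)\}/2\pi$ is the probability that $\Theta_k^{-1}(\vartheta)$ lies in $[\theta,\theta+\delta]$ modulo $2\pi$. The last two steps of $\Theta_k^{-1}$ have the form (4.3). So $\Psi_\lambda$ is absolutely continuous, with

$$0\le\Psi_\lambda'(\theta)\le C|\sin\theta|^{-1/4}. \tag{4.5}$$

In particular, it is Hölder continuous with exponent $3/4$.

We also need to know that trajectories coalesce. Let $\ell\equiv\lceil\log^2n\rceil$. Uniformly in $\theta,\tilde\theta$ and $|\lambda-\pi/2|\le1/10$, with high probability,

$$\operatorname{dist}\{\Theta_\ell(\theta)-\Theta_\ell(\tilde\theta),\,2\pi\mathbb Z\}\le1/n. \tag{4.6}$$

To see this, note that

$$-\tfrac12\log\Theta_k'(\theta)=\sum_{j=1}^k\log\frac{|1-\alpha_je^{i\Theta_{j-1}(\theta)}|}{(1-\alpha_j^2)^{1/2}}.$$

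The $j$-th term is bounded in absolute value by $\operatorname{artanh}|\alpha_j|$, and its conditional mean is a bounded $\pi$-periodic function of the state. By (4.2), the sum is $k\gamma^*(\lambda)+O(k^{1/2})$ in $L^2$, for some function $\gamma^*$.

For $\theta=\theta_0(\lambda)$ the sum is $\log|P_k(e^{i\lambda})|$. The continuous functions $k^{-1}E\log|P_k(e^{i\lambda})|$ are thus uniformly bounded on the circle and converge uniformly on $J$ to $\gamma^*$. Their Poisson integrals converge to $\operatorname{Re}\Gamma$ by (3.4). Hence $\gamma^*=\gamma$ in the interior of $J$, and $\gamma>0$ there.

For completeness, the positivity follows from the formula for $\gamma_0-\gamma$. On $J$ we have $|x|\le\frac12\log3$, and $\eta\le\log 2$, so $\gamma_0-\gamma\le x^2\log2/(\pi^2/4)<\gamma_0$.

Now (4.6) follows from the identity for Möbius maps of the circle,

$$|e^{i\Theta(\theta)}-e^{i\Theta(\tilde\theta)}|=|e^{i\theta}-e^{i\tilde\theta}|\{\Theta'(\theta)\Theta'(\tilde\theta)\}^{1/2}.$$

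## 5. The phase at neighboring frequencies

Choose $\lambda_0\in J$ and put $\Psi\equiv\Psi_{\lambda_0}$. Let $I=[\lambda,\lambda']\subset J$ lie within distance $\delta$ of $\lambda_0$, and define

$$D_k\equiv\Psi(\theta_k(\lambda'))-\Psi(\theta_k(\lambda)),\qquad K_k\equiv\lfloor\theta_k(I)/2\pi\rfloor.$$

Then $K_k$ is nondecreasing in $k$, $K_k\le D_k\le K_k+1$, and $0\le D_0\le C\delta^{3/4}$.

We perform each step in two parts. First we move both phases as if their frequency were $\lambda_0$, and then we correct the frequencies. This gives $D_k=D_{k-1}+m_k+a_k$, where

$$a_k\equiv a_k(\lambda')-a_k(\lambda),\qquad a_k(s)\equiv\Psi(\theta_k(s))-\Psi(\theta_k(s)-s+\lambda_0).$$

By (4.4), the $m_k$ are bounded martingale differences, and they are additive in $I$. The first part of the step applies one increasing map, commuting with translation by $2\pi$, to both phases. Therefore

$$D_{k-1}\ \text{ and }\ D_{k-1}+m_k\ \text{ both lie in }[K_{k-1},K_{k-1}+1]. \tag{5.1}$$

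By (4.5), $|a_k|\le C\delta^{3/4}$. By (4.3), (4.5) and Hölder's inequality, $\|a_k\|_2\le C\delta$ for $k\ge2$, because $|\sin|^{-1/4}\in L^3$.

By (3.3) and (4.4), the stationary mean of $a_k(s)$ is $\{\omega(s)-\omega(\lambda_0)\}/2\pi$. So, with $M_k\equiv m_1+\dots+m_k$, (4.2) gives

$$D_k=M_k+k\,\omega(I)/2\pi+R_k,\qquad\|R_k\|_p\le Ck^{1/2}\delta^{3/4}\quad(k\ge1). \tag{5.2}$$

Let $\chi$ be the 1-periodic function equal to $x(1-x)$ on $[0,1]$. It is 1-Lipschitz. By (5.1), $\chi(D_{j-1}+m_j)=\chi(D_{j-1})+b_jm_j-m_j^2$, where $b_j\equiv1-2(D_{j-1}-K_{j-1})$ is predictable and $|b_j|\le1$. Summing, we obtain

$$[M]_k\equiv\sum_{j\le k}m_j^2=\chi(D_0)-\chi(D_k)+\sum_{j\le k}b_jm_j+\sum_{j\le k}\{\chi(D_j)-\chi(D_j-a_j)\}. \tag{5.3}$$

We draw four conclusions.

**Separation of roots.** With high probability,

$$\text{no point }e^{i\lambda},\ \lambda\in J_n,\text{ has two roots of }P_n\text{ within distance }n^{-6}. \tag{5.4}$$

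This is an estimate of the type introduced by Minami (1996). Take $\lambda_0=\lambda$ and $\delta=|I|=4n^{-5}$, so that $a_k\ge0$. The function $(x-1)_+$ is linear on each interval in (5.1), and $ED_k\le Cn\delta^{3/4}$ for $k\le n$. Hence

$$E(D_n-1)_+\le\sum_{k\le n}E\{a_k1(D_k>1)\}\le Cn^2\delta^{3/2}.$$

If (5.4) fails, then by (3.2) one of $O(n^5)$ such intervals has $\theta_n(I)\ge3\pi$, and so $D_n\ge3/2$. This has probability $O(n^{-1/2})$.

**Moments.** For every $I\subset J$,

$$\|\theta_n(I)-E\theta_n(I)\|_p\le C(1+n|I|)^{1/2}. \tag{5.5}$$

Again take $\lambda_0=\lambda$ and $\delta=|I|$. The last sum in (5.3) is at most $\sum a_j$, whose $L^p$ norm is at most $C(1+n\delta)$ by (5.2). Burkholder's inequality gives

$$\|[M]_n\|_p\le C(1+n\delta)+C\|[M]_n\|_p^{1/2}.$$

So $\|[M]_n\|_p\le C(1+n\delta)$. A second use of Burkholder's inequality, with (5.2), proves (5.5).

**A Poisson limit.** For the rest of the section, $\lambda_0=\pi/2$ and $I=[\lambda_n(t),\lambda_n(t')]$ with $t<t'$ fixed. We first verify that

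$$\sup_kE(D_k-K_k)\to0. \tag{5.6}$$

For $k\le\ell$ we have $ED_k\le C\ell n^{-1/4}$. For $k>\ell$, obtain $\tilde\theta$ from $\theta_{k-\ell}(\lambda')$ by performing the last $\ell$ steps at frequency $\lambda$. Then

$$\theta_k(\lambda')\ge\tilde\theta+|I|,\qquad E\{\Psi(\theta_k(\lambda'))-\Psi(\tilde\theta)\}\le C\ell n^{-1/4}.$$

By (4.6), with high probability $|\tilde\theta-\theta_k(\lambda)-2\pi j|\le1/n<|I|$ for some integer $j$. On this event $K_k\ge j$ and $D_k\le j+o_p(1)$. This proves (5.6).

Now let $k\le n$ vary with $n$ so that $kn^{-1/3}$ stays bounded away from zero. By (5.2),

$$\sum_{j\le k}\operatorname{pr}(K_j\ne K_{j-1})\le ED_k\le Ckn^{-1/3}=o(k).$$

When $K_j=K_{j-1}$,

$$\chi(D_j)-\chi(D_j-a_j)=a_j\{1-2(D_j-K_j)+a_j\}.$$

Otherwise the left side is at most $|a_j|$ in absolute value. By (5.6), the bounds on $a_j$ and the Cauchy–Schwarz inequality, the last sum in (5.3) equals $\sum a_j+o(kn^{-1/3})$ in $L^1$. Also $\chi(D_k)\le D_k-K_k$. Using (5.2) and (3.6), we arrive at

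$$[M]_k=\beta(t'-t)kn^{-1/3}+\sum_{j\le k}b_jm_j+o(kn^{-1/3})\quad\text{in }L^1. \tag{5.7}$$

Define $\tau_n(I)\equiv n^{-1/3}\min\{k:K_k\ge1\}$, extending the sequence $\alpha_k$ beyond $n$ if necessary. Let $I_1,\dots,I_m$ be adjacent intervals of the present form, with lengths $l_in^{-1/3}$. We claim that

$$\text{the }\tau_n(I_i)\text{ converge jointly to independent exponential variates with rates }\beta l_i. \tag{5.8}$$

For $k=\lfloor sn^{1/3}\rfloor$, (5.2) and (5.6) show that $K_k(I_i)-\beta l_is-M_k(I_i)\to0$ in $L^2$. By (5.7), these variates are bounded in $L^2$. Take any subsequence along which the $K_k(I_i)$ converge jointly in distribution at all rational $s$.

The limits extend to right-continuous, nondecreasing, integer-valued processes $\mathcal K_i(s)$ starting at zero. By uniform integrability, the $\mathcal K_i(s)-\beta l_is$ are martingales in their joint filtration. Their sum $\mathcal K\equiv\sum\mathcal K_i$ has mean $\beta s\sum l_i$. By Fatou's lemma and (5.7) for the union of the $I_i$, its variance is at most this mean.

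But the mean is the expected sum of the jumps of $\mathcal K$, and the variance is the expected sum of their squares. So every jump equals one. Watanabe's theorem states that counting processes with no common jumps and with compensators $\beta l_is$ are independent Poisson processes, see Brémaud ((1981), Chapter II). This proves (5.8).

**A Brownian limit.** Take $k=n$ in (5.7). The martingale term there is $O_p(n^{1/3})$, so $n^{-2/3}[M]_n\to\beta(t'-t)$ in probability. Since $M$ is additive in $I$, polarization shows that the normalized covariations for adjacent intervals tend to zero.

A martingale array is asymptotically normal if its increments are bounded by constants tending to zero and its quadratic variation converges in probability to a constant, see Hall and Heyde ((1980), Theorem 3.2). Set

$$U(\lambda)\equiv-\tfrac12\{\theta_n(\lambda)-E\theta_n(\lambda)\},\qquad U_n(t)\equiv n^{-1/3}\{U(\lambda_n(t))-U(\pi/2)\}.$$

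Since $\pi^2\beta=\sigma^2$, we conclude from (5.2) that

$$U_n\Rightarrow\sigma W_0\quad\text{in finite-dimensional distributions}, \tag{5.9}$$

where $W_0$ is a two-sided standard Brownian motion.

The first $\lfloor n^{1/2}\rfloor$ martingale differences are negligible here, by (5.7). So (5.9) remains true conditionally on any events that are determined by $\alpha_k$, $k\le n^{1/2}$, and have probabilities bounded away from zero. This includes the events defined by fixed thresholds for the $\tau_n(I_i)$.

## 6. The envelope of the spectral density

Define $X_n(t)\equiv n^{-1/3}\{\Lambda_n(\lambda_n(t))-\Lambda_n(\pi/2)\}$ and $Z_n\equiv X_n-EX_n$. By (3.4), uniformly for $|t|\le t_n$,

$$X_n(t)=Z_n(t)+n^{2/3}\{\gamma(\lambda_n(t))-\gamma_0\}+o(1). \tag{6.1}$$

We will verify that

$$Z_n\Rightarrow\sigma W\ \text{ locally uniformly},\qquad\sup_{|t|\le t_n}\frac{|Z_n(t)|}{1+|t|}=O_p(1), \tag{6.2}$$

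with $W$ independent of the limits in (5.8). By (3.6), it will follow that $X_n\Rightarrow X$.

Up to a term not depending on $\lambda$, Schwarz's formula gives $\Lambda_n(\lambda)-E\Lambda_n(\lambda)$ as

$$-\frac1{2\pi}\int_{-\pi}^{\pi}Q(\lambda-s)U(s)\,ds,\qquad Q(v)\equiv\frac{2r\sin v}{1-2r\cos v+r^2}.$$

The kernel is odd. For $|v|\le3\pi/2$ it satisfies $|Q(v)|\le C/(|v|+n^{-7})$ and $|Q'(v)|\le C/v^2$. By (5.5) and (3.3),

$$\|U(s)-U(\lambda)\|_p\le C(1+n|s-\lambda|)^{1/2}\quad\text{for }\lambda\in J_n\text{ and all }s.$$

We transfer this bound by the classical argument for Privalov's theorem on conjugate functions. For $\lambda,\lambda'\in J_n$ at distance $\delta$, consider

$$\int\{Q(\lambda'-s)-Q(\lambda-s)\}\{U(s)-U(\lambda)\}\,ds.$$

The range $|s-\lambda|>2\delta$ contributes at most $C(1+n\delta)^{1/2}$ in $L^p$, by the bound on $Q'$.

On $|s-\lambda|\le2\delta$ we treat the two kernels separately. In the term containing $Q(\lambda'-s)$, we replace $U(\lambda)$ by $U(\lambda')$. This costs at most $C(1+n\delta)^{1/2}$, since by oddness that kernel has a bounded integral over the range. The bound on $Q$ then makes each term at most $C\{\log n+(n\delta)^{1/2}\}$. Thus

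$$\|Z_n(t)-Z_n(t')\|_p\le C(n^{-1/3}\log n+|t-t'|^{1/2}),\qquad|t|,|t'|\le t_n.$$

Interpolate $Z_n$ linearly on a grid of mesh $n^{-1/2}$. The interpolant satisfies this bound without the first term. The interpolation error is $O(n^{-1/4})$ in every $L^p$ and has a polynomially bounded Lipschitz constant, so it is uniformly $o_p(1)$.

Kolmogorov's criterion now gives tightness. It also bounds the $L^4$ norm of the supremum of the interpolant over $[-T,T]$ by $CT^{1/2}$. Summing over dyadic $T$ proves the second assertion of (6.2).

To identify the limit, let $\Phi$ be smooth with compact support and put $\varphi\equiv\Phi'$. Then

$$\int\varphi Z_n=\int_{|s|\le\pi n^{1/3}}\varphi_n(s)U_n(s)\,ds,\qquad\varphi_n(s)\equiv\frac{n^{-1/3}}{2\pi}\int Q(n^{-1/3}(s-t))\varphi(t)\,dt.$$

The functions $\varphi_n$ converge pointwise to the Hilbert transform $\mathcal H\varphi$. They are bounded by $C/(1+s^2)$: for bounded $s$ use the oddness of $Q$, and for large $s$ use $\int\varphi=0$.

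The increment bound for $U$ allows us to truncate the integral and approximate it by Riemann sums in $L^2$. By (5.9), it converges in distribution to

$$\sigma\int(\mathcal H\varphi)W_0=-\sigma\int\mathcal H\Phi\,dW_0 .$$

This variate is centered Gaussian with variance $\sigma^2\int(\mathcal H\Phi)^2=\sigma^2\int\Phi^2$, as is $\sigma\int\varphi W$. Together with tightness and $Z_n(0)=0$, this proves (6.2). The argument is unchanged under the conditioning described after (5.9), which proves the independence.

## 7. The dominant peak

Put $w_I\equiv\int_If_n$ and $\mu_I\equiv\int_If_n^2$. On the event (5.4), uniformly for intervals $I\subset J_n$ with $|I|\ge1/n$ and for $\lambda\in I$,

$$\log\mu_I=2\Lambda_n(\lambda)+3\log w_I+O(\operatorname{osc}_I\Lambda_n+\log n), \tag{7.1}$$

where $\operatorname{osc}_I$ denotes the oscillation over $I$.

To verify this, let $d(\lambda)$ be the distance from $e^{i\lambda}$ to the nearest root of $P_n$. Every other root changes its factor in $P_n$ by a relative amount $O(1/n)$ when $e^{i\lambda}$ is replaced by $re^{i\lambda}$. For the nearest root, $n^{-7}\le|1-r\bar\zeta e^{i\lambda}|\le2$. So

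$$|P_n(e^{i\lambda})|=n^{O(1)}e^{\Lambda_n(\lambda)}d(\lambda).$$

With $d_I\equiv\min_Id$, we have $\int_Id^{-m}=n^{O(1)}d_I^{1-m}$ for $m=2,4$. The lower bound holds because $d$ is 1-Lipschitz, and the upper bound follows by summing over the roots. Up to the stated errors, then, $w_I=e^{-2\Lambda_n}d_I^{-1}$ and $\mu_I=e^{-4\Lambda_n}d_I^{-3}$. Eliminating $d_I$ gives (7.1).

Next we show that, for $I=[\lambda_n(t),\lambda_n(t')]$ with $t<t'$ fixed,

$$-n^{-1/3}\log w_I=\tau_n(I)\log2+o_p(1). \tag{7.2}$$

Fix $s>0$ and put $k\equiv\lfloor sn^{1/3}\rfloor$. By (3.7), $2\Lambda_k=k\log2+o_p(n^{1/3})$ uniformly on $I$.

Suppose first that $K_k=0$. Enlarge $I$ by $n^{-5}$ at each end to obtain $I^+$. By (5.6) and (5.2), $D_k(I^+)<1/2$ outside an event of probability $o(1)$, and then $\theta_k(I^+)<\pi$. By (3.2), no root of $P_k$ is within $n^{-6}$ of the arc $I$, so $\log|P_k|=\Lambda_k+O(1)$ there. Since $\int|P_k|^2f_n=1$,

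$$\log w_I\le-k\log2+o_p(n^{1/3}).$$

Suppose instead that $K_k\ge1$. We use a quadrature argument of Chebyshev–Markov–Stieltjes type. There are $\lambda_1<\lambda_2$ in $I$ at which $B_k(e^{i\lambda})$ takes the same value $b$, with $|b|=1$. Set

$$Y\equiv P_k(1-\bar bB_k),\qquad G(\lambda)\equiv4\sin\frac{\lambda-\lambda_1}2\sin\frac{\lambda-\lambda_2}2,\qquad F\equiv|Y|^2/G.$$

The polynomial $Y$ has degree $q+k+1$ and vanishes at $e^{i\lambda_1}$ and $e^{i\lambda_2}$. So $F$ is a trigonometric polynomial of degree at most $q+k$, and

$$\int Ff_n=\int Ff_k=\frac1\pi\operatorname{Re}\int\frac{1-\bar bB_k}{G}\,d\lambda=0.$$

The last equality holds because the integrand extends analytically to the closed disc and vanishes at the origin.

The function $F$ is negative only on $(\lambda_1,\lambda_2)$, and $|G|\le4$. Also $Y(0)=P_k(0)$, so the minimality of the prediction error of order $q+k+1$ gives $\int|Y|^2f_n\ge1-\alpha_{k+1}^2$. Hence

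$$\tfrac14(1-\alpha_{k+1}^2)\le\int|F|f_n\le2w_I\sup_I|F|\le Cw_I\sup_I|Y'|^2,$$

where the last step uses the two zeros of $Y$.

For $|a|\le1$ we have $|1-a|\le r^{-1/2}|1-ra|$ and $|1-ra|\ge n^{-7}$. Applying these to the factors of $P_k$ shows that $|P_k|\le Ce^{\Lambda_k}$ and $|P_k'|\le Cn^8e^{\Lambda_k}$ on the circle. So $|Y'|\le Cn^8e^{\Lambda_k}$, and

$$\log w_I\ge-k\log2-o_p(n^{1/3}).$$

The two cases are $\tau_n(I)>s$ and $\tau_n(I)\le s$. Since $s$ is arbitrary, $w_I\le1$ and $\tau_n(I)$ is tight, (7.2) follows.

Now define

$$H_n[t,t']\equiv n^{-1/3}\{\tfrac12\log\mu_I-\Lambda_n(\pi/2)\}.$$

By (7.1) and (7.2), this equals $X_n(t)-\frac32\tau_n(I)\log2$, up to a constant multiple of the oscillation of $X_n$ on $[t,t']$ and a term $o_p(1)$. By (5.8), the subtracted variates for adjacent intervals converge to independent exponentials with rates

$$\frac{\beta(t'-t)}{\frac32\log2}=\frac{4(t'-t)}{3\pi^2}.$$

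This is the joint law of the heights of the lowest points of $\Pi$ above those intervals.

The value of $H_n$ on a finite union of adjacent intervals is the maximum of its values on the pieces, up to $o(1)$. Subdividing finely and using (6.2), we obtain, jointly for finitely many intervals,

$$H_n[t,t']\Rightarrow\max\{X(s)-y:(s,y)\in\Pi,\ t\le s\le t'\}. \tag{7.3}$$

It remains to control distant frequencies. Within $J_n$, use $w_I\le1$ in (7.1), together with (6.1), (6.2) and (3.6). Uniformly for integers $-t_n\le j<t_n$,

$$H_n[j,j+1]\le O_p(1)(1+|j|)-cj^2. \tag{7.4}$$

Outside $J_n$, let $P_n^-$ be formed from the coefficients $-\alpha_k$. It has the same distribution as $P_n$. Induction in (3.1) gives $\operatorname{Re}(P_n\overline{P_n^-})=1$ on the circle. So $f_n\le|P_n^-|^2\le C\exp(2\Lambda_n^-)$, with $\Lambda_n^-$ defined from $P_n^-$.

We have $\operatorname{Re}\Gamma(re^{i\lambda})=\gamma(\lambda)+O(n^{-7})$ on $J$, and the difference is $o(1)$ uniformly elsewhere. Since $\int f_n=1$, (3.6) and (3.7) imply that, with high probability,

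$$\int_{[0,\pi]\setminus J_n}f_n^2\le\sup_{[0,\pi]\setminus J_n}f_n\le\exp(n\log2-cn^{3/5}). \tag{7.5}$$

On the other hand, (7.3), (7.4) and (3.7) give $\log\mu_{J_n}=n\log2+O_p(n^{11/20})$. This proves the first assertion of the Theorem.

For (2.1), fix $\varepsilon>0$ and $m\ge0$. By (7.3)–(7.5), there is an integer $T$ such that, outside events of probability at most $\varepsilon+o(1)$, the integral $\int_{|t|>T}|t|^md\nu_n$ tends to zero. We may also require $\operatorname{pr}(|\Xi|>T)\le\varepsilon$.

Divide $[-T,T]$ into finitely many short cells. The limits (7.3) for these cells are almost surely distinct. The ratio of the masses of two cells is the exponential of $2n^{1/3}$ times the difference of their values of $H_n$. So a single cell carries a fraction $1-o_p(1)$ of the mass in $[-T,T]$. It converges in distribution to the cell containing the maximizer of $X(t)-y$ over the points of $\Pi$ with $|t|\le T$.

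That maximizer is $\Xi$ except with probability at most $\varepsilon$. Letting the cell length and $\varepsilon$ tend to zero proves (2.1). ∎

## 8. Concluding remarks

Findley's counterexample showed that coefficients which are all asymptotically zero can have different estimation costs. Under his sampling scheme with many random partial autocorrelations, these differences become systematic. The cost of a regression is, to leading order, the number of its even lags times one common random factor.

The limits are taken in a definite order. The sample size becomes infinite before $n$ does, and we say nothing about how large $N$ must be for a given $n$. The curvature $\kappa$ is small, so the approach to the limit in $n$ may be slow. The Theorem does not account quantitatively for the figure 577, which concerns $n=3$. The costs also refer to an independent replicate, not to the future of the observed series.

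The distinction between even and odd lags comes from the location of the maximum of $\gamma$, which we have determined only for the uniform distribution. It would be interesting to know which frequencies other distributions of the partial autocorrelations select.
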